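# When Can Mismeasured Co-Pollutants Be Adjusted for at the Parametric Rate? Entire Functions and a Sharp Length-Scale Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double/debiased machine learning (DML) with regression calibration estimates the effect of one mismeasured pollutant in the presence of others. It assumes that the calibrated co-pollutants capture all confounding. We ask when root-$N$ estimation remains possible without this assumption. With Gaussian measurement error and a Gaussian exposure residual, smoothness does not decide the answer. The graph of the regression of the exposure on the co-pollutants must lie in the zero set of an entire function of limited growth. Trees, splines and ReLU networks meet this criterion at every error level. A regression drawn from a squared-exponential Gaussian process meets it if and only if the error standard deviation is below the length scale in every direction. A regression drawn from a Matérn process, however smooth, permits no polynomial rate, even when it is known. One estimator, based on an external validation study, attains the optimal rate for every exposure regression and is asymptotically normal whenever the parametric rate is attainable.

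## 1. Introduction

The constituents of air pollution are correlated and are all measured with error. The confounders of one constituent are therefore as poorly observed as the constituent itself. Xu et al. (2024) addressed this problem with a main study (MS) and an external validation study (EVS). They posited a partially linear outcome model with confounding term $g$, and a regression $m$ of the exposure on the other constituents. They then applied DML (Chernozhukov et al., 2018) to calibrated exposures. Their consistency theorem requires the conditional mean of the confounding term, given the surrogates, to be a function of the calibrated co-pollutants.

This study is motivated by the role of $m$ in that model. Without measurement error, $m$ is a nuisance function that only has to be learned accurately enough. With measurement error a prior question arises: *for which $m$ can the effect be estimated at the parametric rate at all?*

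Earlier work falls into two groups. The first gives sufficient conditions for particular procedures. Liang, Härdle and Carroll (1999) treated error in the linear covariate. Liang (2000) and Zhu and Cui (2003) used deconvolution for error in the nonparametric covariate. Miles, Schwartz and Tchetgen Tchetgen (2016) obtained valid tests when the exposure mean is linear in the mismeasured confounders.

The second group gives abstract criteria. Severini and Tripathi (2012) showed that root-$N$ estimation in instrumental variable models requires an adjoint equation to be solvable. Bennett et al. (2023) developed inference under a stronger condition. Argañaraz and Escanciano (2026) characterized the existence of informative orthogonal moments, and found a threshold for smoothed functionals of a latent distribution under Gaussian noise. To our knowledge, none of this work determines which exposure regressions make the adjoint equation solvable.

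In this paper we give a geometric criterion for solvability and evaluate it for the standard nonparametric models. We also construct an estimator that is rate optimal at each $m$ without knowing $m$. Section 2 presents the estimator and the criterion. Section 3 treats Gaussian processes, Section 4 treats trees and neural networks, and Section 5 discusses scope and limitations. Proofs are in the Supplementary Materials.

## 2. Methods

Let $X=(X_1,X_2^T)^T$, where $X_1$ is the exposure of interest and $X_2\in\mathbb R^p$ contains the co-pollutants. Let $Z$ be the vector of surrogates. The MS consists of $N$ independent copies of $(Y,Z)$, and the EVS of $n$ further independent copies of $(X,Z)$. Error-free covariates are omitted.

### 2.1. The Model and the Calibration Condition

We consider
$$Y=X_1\beta+g(X_2)+\xi,\qquad X_1=m(X_2)+\epsilon,\qquad Z=X+U.\tag{1}$$
Let $K=[0,1]^p$. Let $\mathcal H$ be the Sobolev space on $K$ of a fixed integer order $b>p/2$, with reproducing kernel $\mathsf k$. The order $b$ may be arbitrarily large.

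*Assumption 1.* (a) $X_2$ has a density on $K$ that is bounded away from zero, $m$ is bounded and measurable, and $g\in\mathcal H$; (b) $X_2$, $\epsilon$ and $U$ are independent, with $\epsilon\sim N(0,\tau^2)$, $\tau>0$, and $U\sim N(0,\Omega)$, $\Omega\succ0$; (c) $Y$ and $Z$ are independent given $X$, $E(\xi|X)=0$ and $E(\xi^2|X)\le1$; (d) $n/N\to\lambda\in(0,\infty)$.

The measurement errors may be correlated. Section 5 explains why the Gaussian residual is the case that needs to be decided.

The condition in Eq. (8) of Xu et al. (2024) is that $E\{g(X_2)|Z\}$ be a function of $h(Z)=E(X_2|Z)$. It is restrictive.

*Proposition 1.* Under Assumption 1, this condition holds for every $g\in\mathcal H$ if and only if $m$ is almost everywhere affine.

To measure what is possible without it, fix the law of $(X,Z)$. Let $r_N$ be the infimum of the numbers $r$ for which some estimator $\tilde\beta$ satisfies
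$$P(|\tilde\beta-\beta|\le r)\ge0.95$$
for all $|\beta|\le1$, all $\|g\|_{\mathcal H}\le1$ and all laws of $\xi$ allowed by (c). The estimator may use $m$, $\tau$, $\Omega$ and the law of $X_2$. Thus $r_N$ is the best precision available with an infinite EVS.

### 2.2. Measurement Error Correction

We calibrate the whole regression function. Let $\phi_\Omega$ be the $N(0,\Omega)$ density, and let $\hat\Omega$ be the EVS average of $(Z-X)(Z-X)^T$. With $j$ ranging over the EVS, put
$$\pi_j(z)=\frac{\phi_{\hat\Omega}(z-X_j)}{\sum_{j'}\phi_{\hat\Omega}(z-X_{j'})}.$$
Define $\hat\beta$ by minimizing, over $\beta\in\mathbb R$ and $g\in\mathcal H$,
$$\sum_{i=1}^N\Big[Y_i-\sum_j\pi_j(Z_i)\{X_{1,j}\beta+g(X_{2,j})\}\Big]^2+\beta^2+\|g\|_{\mathcal H}^2.\tag{2}$$
This is a kernel ridge regression, related to the two-stage method of Singh, Sahani and Gretton (2019). It needs no estimate of $m$, and its penalty does not change with $N$.

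### 2.3. Statistical Properties of $\hat\beta$

Let $f$ be the density of $Z$, and write $\|q\|^2=Eq(Z)^2$. Define
$$B(q)=\sup_{\|g\|_{\mathcal H}\le1}|E\{q(Z)g(X_2)\}|,\qquad \omega_N=\inf\big\{N^{-1/2}\|q\|+B(q):E\{q(Z)X_1\}=1\big\}.$$
Call $q\in L^2(f)$ an *instrument* if
$$E\{q(Z)|X_2\}=0\quad\text{and}\quad E\{q(Z)X_1\}=1.$$
These are the adjoint equations for model (1).

*Theorem 1.* Let Assumption 1 hold.

(a) $r_N\asymp\omega_N$. Moreover $\hat\beta-\beta=O_P(r_N)$, uniformly over bounded sets of $(\beta,g)$ and over the laws of $\xi$.

(b) Suppose that an instrument exists, and let $q_0$ be the one of least norm. Put $S=q_0(Z)\{Y-E(Y|Z)\}$ and
$$\zeta=E(S|X)+\tfrac12\operatorname{tr}\{\Omega^{-1}E(SUU^T)\Omega^{-1}(UU^T-\Omega)\}.$$
Then $\sqrt N(\hat\beta-\beta)\to N(0,\;ES^2+\lambda^{-1}E\zeta^2)$ in distribution.

The two variance components come from the MS and the EVS. Part (a) uses the duality of Donoho (1994), and the proof of (b) is in the spirit of Hirshberg and Wager (2021). Part (b) assumes only that an instrument exists, which the next theorem shows to be necessary.

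Let $\Gamma(x)=(m(x),x)$ parametrize the graph of $m$, and let $\Sigma=\Omega+\operatorname{diag}(\tau^2,0,\dots,0)$. Then
$$Z\mid X_2\sim N(\Gamma(X_2),\Sigma).$$
For $z\in\mathbb C^{p+1}$ write $\|z\|_\Sigma^2=\bar z^T\Sigma^{-1}z$. To each $q\in L^2(f)$ attach the entire function
$$Q(z)=\int q(v)\phi_\Sigma(v-z)\,dv.$$
Let $\rho(m)\in[0,\infty]$ be the infimum of the $\rho>0$ for which some nonzero entire function $F$ satisfies
$$F\circ\Gamma=0\ \text{ a.e. on }K,\qquad |F(z)|\le C\exp(\rho\|z\|_\Sigma^2/2).\tag{3}$$

*Theorem 2.* Let Assumption 1 hold.

(a) If some $q\in L^2(f)$ has $Q\circ\Gamma=0$ a.e. and $E\{\partial_1Q(\Gamma(X_2))\}\ne0$, then an instrument exists and $r_N\asymp N^{-1/2}$. Otherwise there is no instrument and $\sqrt N\,r_N\to\infty$.

(b) The first alternative holds if $\rho(m)<1$, and the second holds if $\rho(m)>1$.

(c) In all cases $r_N=O(\log\log N/\log N)$.

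The index $\rho(m)$ depends neither on the law of $X_2$ nor on the smoothness of $g$. The link between Gaussian smoothing and entire functions is due to Bargmann (1961), and Stefanski (1989) used entire functions for measurement error correction. Building mean-zero statistics from a polynomial relation among parameters goes back to Wijsman (1958).

## 3. Gaussian Process Exposure Models

### 3.1. Settings

We draw $m$ once from a centered stationary Gaussian process and then hold it fixed. The *squared-exponential* process has covariance
$$\sigma_m^2\exp\{-(x-x')^T\Lambda^{-1}(x-x')/2\},\qquad \sigma_m>0,\quad\Lambda\succ0.$$
The *Matérn* process of smoothness $\nu>0$ has spectral density proportional to $(c_0+|t|^2)^{-\nu-p/2}$, with $c_0>0$. Let $\Omega_{22}$ be the error covariance of the co-pollutants.

### 3.2. Results

*Theorem 3.* Let Assumption 1 hold and let $m$ be squared-exponential. Almost surely,
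$$r_N\asymp N^{-1/2}\quad\text{if and only if}\quad\Omega_{22}\prec\Lambda.$$
In every other case, including the boundary, $\sqrt N\,r_N\to\infty$ and $r_N=N^{-1/2+o(1)}$.

For one co-pollutant, the error standard deviation must be strictly smaller than the length scale. The threshold does not involve $\sigma_m$, $\tau$, the error in the exposure of interest, or the correlation of that error with the others.

Correcting the usual DML residual does not reach this threshold. That correction uses $Z_1-\tilde m(Z_2)$, where $E\{\tilde m(Z_2)|X_2\}=m(X_2)$. Section S5 shows that a square-integrable $\tilde m$ exists only if $2\Omega_{22}\preceq\Lambda$. The estimator (2) tolerates twice that error variance.

*Theorem 4.* Let Assumption 1 hold and let $m$ be Matérn with any $\nu>0$. Almost surely, $N^\gamma r_N\to\infty$ for every $\gamma>0$.

This holds for arbitrarily small measurement error and arbitrarily large $\nu$ and $b$. It is a statement about almost every individual $m$, with that $m$ known to the analyst.

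## 4. Machine Learning Exposure Models

Rough functions can be much easier than smooth ones. Take $p=1$ and $m(x)=|x-\tfrac12|$, and let
$$q(Z)=Z_1^2-(Z_2-\tfrac12)^2-\Sigma_{11}+\Sigma_{22}.$$
Then $E(q|X_2)=0$ and $E(qX_1)=2\tau^2E|X_2-\tfrac12|>0$. This quadratic removes every confounding term $g$ without locating $X_2$ relative to the kink.

*Corollary 1.* Let Assumption 1 hold. The following statements hold for every $\Omega$.

(a) Suppose that $m$ is a polynomial on each cell of a finite measurable partition of $K$, or is a tanh network with one hidden layer. Then $r_N\asymp N^{-1/2}$ and $\hat\beta$ is asymptotically normal.

(b) If $p=1$ and $m(x)=\tanh(\tanh x)$, then $\sqrt N\,r_N\to\infty$.

(c) If $m$ is continuous and $r_N\asymp N^{-1/2}$, then $m$ is real analytic on a dense open subset of $K$.

**Table 1.** Optimal precision for $\beta$. The estimator (2) attains it in every row.

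| Exposure regression $m$ | Optimal rate $r_N$ |
|---|---|
| Tree ensemble, spline, or ReLU network of any depth | $N^{-1/2}$ |
| Tanh network with one hidden layer | $N^{-1/2}$ |
| $\tanh(\tanh x)$ | Slower than $N^{-1/2}$ |
| Squared-exponential path with $\Omega_{22}\prec\Lambda$ | $N^{-1/2}$ |
| Squared-exponential path otherwise | Slower than $N^{-1/2}$ by a factor $N^{o(1)}$ |
| Matérn path | Slower than every power of $N$ |

## 5. Discussion

With mismeasured confounders, the shape of the exposure regression determines whether debiasing at the parametric rate is possible. When it is impossible, a larger validation study does not help, because all our lower bounds allow the law of $(X,Z)$ to be known.

Among independent sub-Gaussian residuals, only the Gaussian one can create this obstruction.

*Proposition 2.* In Assumption 1, let $\epsilon$ instead be centered, sub-Gaussian, nondegenerate and non-Gaussian. Then an instrument exists for every bounded $m$, and $r_N=O(N^{-1/2})$.

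The special role of a Gaussian treatment residual was identified, without measurement error, by Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025).

Our results have limitations. They assume additive Gaussian error and bounded co-pollutants. Their constants depend on $m$ and may be large for a tree with many leaves. Outside the parametric case, Theorem 1 identifies the rate as $\omega_N$, but we have not evaluated it in closed form. We have not studied efficiency, variance estimation or finite-sample performance.

Finally, Assumption 1(c) lets the law of $\xi$ depend on $X$, whereas Xu et al. take $\xi$ independent of $\epsilon$. Theorem 4 uses this freedom. The classification into parametric and slower rates does not (Section S2).

## Supplementary Materials

Constants $c,C>0$ may depend on the law of $(X,Z)$ and may change from line to line.

### S1. Entire Functions

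For an entire function $F(z)=\sum_\alpha c_\alpha(\Sigma^{-1/2}z)^\alpha$ and $s>0$, put
$$\mathcal N_s(F)=\sum_\alpha|c_\alpha|^2\alpha!\,s^{|\alpha|}=(\pi s)^{-p-1}\int_{\mathbb C^{p+1}}|F(\Sigma^{1/2}z)|^2e^{-|z|^2/s}\,dz.$$
The growth bound in (3) makes this finite for $s<1/\rho$.

*Lemma S1.* (a) For $q\in L^2(f)$ and almost every $x\in K$,
$$|Q(z)|^2\le E(q^2|X_2=x)\exp\|z-\Gamma(x)\|_\Sigma^2\quad\text{for all }z.\tag{4}$$
On bounded sets, $Q$ and each of its derivatives are bounded by $C\|q\|$. Also
$$E(q|X_2)=Q(\Gamma(X_2)),\qquad E(qX_1)=E\{m(X_2)Q(\Gamma(X_2))+\tau^2\partial_1Q(\Gamma(X_2))\}.\tag{5}$$

(b) If $F$ has real coefficients and $\mathcal N_s(F)<\infty$ for some $s>1$, then $F=Q$ for some $q$ with $\|q\|^2\le C_s\mathcal N_s(F)$.

*Proof.* (a) For real $a$,
$$\int|\phi_\Sigma(v-z)|^2/\phi_\Sigma(v-a)\,dv=\exp\|z-a\|_\Sigma^2.$$
Cauchy–Schwarz gives (4). Choosing $x$ with $E(q^2|X_2=x)\le\|q\|^2$ and applying Cauchy's estimates bounds the derivatives. For (5), let $V=Z-\Gamma(X_2)$, and use $E(\epsilon|V)=\tau^2(\Sigma^{-1}V)_1$ and $E\{q(a+V)\Sigma^{-1}V\}=\nabla Q(a)$.

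(b) Let $q(v)=\sum c_\alpha\mathrm{He}_\alpha(\Sigma^{-1/2}v)$, where $\mathrm{He}_\alpha$ are the monic Hermite polynomials. Gaussian smoothing maps these to monomials, so $Q=F$. The hypercontractive inequality (Nelson, 1973) states that $\|q\|_{L^{1+s}(\phi_\Sigma)}^2\le\mathcal N_s(F)$. Since $\Gamma$ is bounded, $f/\phi_\Sigma$ has all moments under $\phi_\Sigma$. Hölder's inequality completes the proof. ∎

We next show that
$$\omega_N=O(\log\log N/\log N).\tag{6}$$
Let $M=\max(1,\sup|m|)$ and $F=(z_1+2M)^k$, so that $\mathcal N_2(F)\le C^kk!$. On the graph, $F\ge1$ and $\partial_1F\ge kF/(3M)$. For large $k$, the corresponding $q$ therefore has
$$E(qX_1)\ge ck\,EF(\Gamma(X_2)),\qquad B(q)\le C\,EF(\Gamma(X_2)).$$
Hence $\omega_N\le C/k+N^{-1/2}C^kk^{k/2}$. Taking $k=\lfloor\log N/(2\log\log N)\rfloor$ gives (6).

### S2. The Lower Bound in Theorem 1

Let $g_1$ minimize
$$N\|E\{X_1+g(X_2)|Z\}\|^2+\|g\|_{\mathcal H}^2$$
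over $\mathcal H$. Let $L>0$ be the minimum, and let $s(Z)=E\{X_1+g_1(X_2)|Z\}$. The first-order condition is
$$NE\{s(Z)g(X_2)\}=-\langle g_1,g\rangle_{\mathcal H}\quad\text{for all }g.$$
It gives $NE(sX_1)=L$ and $B(Ns)=\|g_1\|_{\mathcal H}$. Taking $q=Ns/L$ shows that $\omega_N\le\sqrt{2/L}$.

For a small constant $c$, set $\beta=c\omega_N$, $g=\beta g_1$ and $\mu=\beta X_1+g(X_2)$. Then
$$\|g\|_{\mathcal H}\le\sqrt2c,\qquad N\|E(\mu|Z)\|^2\le2c^2,$$
and $|\beta m+g|\le1/2$ for large $N$. By (6), $P(|\mu|>1)\le P(|\beta\epsilon|>1/2)$ decreases faster than every power of $N$.

Compare two outcome models. In the first, $Y$ is an independent fair sign, so the coefficient is zero. In the second, given $X$, $Y$ is a sign with mean $\mu$ if $|\mu|\le1$, and $Y=\mu$ otherwise. Both satisfy Assumption 1(c).

Let $\tilde\mu$ be $\mu$ clipped to $[-1,1]$. Replacing the second model by signs with mean $\tilde\mu$ changes the law of the sample by $o(1)$ in total variation. After this replacement, the $\chi^2$ divergence for one observation is
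$$\|E(\tilde\mu|Z)\|^2\le\{2c^2+o(1)\}/N.$$
For small $c$, the two laws of the sample are therefore within total variation $1/2$. Hence $r_N\ge c\omega_N/2$. ∎

*Independent Gaussian outcome noise.* Suppose that no instrument exists. By the projection theorem, $\|E(T|Z)\|$ can then be made arbitrarily small with $T=X_1+g_1(X_2)$, $g_1\in\mathcal H$. Let $Y=tT+\xi$, with independent $\xi\sim N(0,1)$. The likelihood ratio of $(Y,Z)$ against $t=0$ is $1+tYE(T|Z)+O(t^2)$ in $L^2$. For any $A>0$, choose $\|E(T|Z)\|\le0.1/A$ and $t=A/\sqrt N$. The same testing argument shows that the parametric rate is unattainable in this smaller model too.

### S3. The Upper Bound and Normality in Theorem 1

Let $\mathbb H=\mathbb R\times\mathcal H$, $e=(1,0)$, $\theta=(\beta,g)$ and $\Phi(x)=(x_1,\mathsf k(x_2,\cdot))$. Put
$$\psi(z)=E\{\Phi(X)|Z=z\}=l(z)e+\psi_2(z),\qquad \hat\psi(z)=\sum_j\pi_j(z)\Phi(X_j),\qquad\Delta=\hat\psi-\psi,$$
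where $l(z)=E(X_1|Z=z)$. The function $\psi_2$ is bounded.

Regressing $\epsilon$ on $V$ writes $X_1$ as a linear function of $Z$, plus a bounded term, plus an independent Gaussian. Hence $|l(z)|\le Cw(z)$, where $w(z)=1+|z|$, and $\eta=Y-E(Y|Z)$ has bounded conditional variance.

*Lemma S2.* In $L^2(f;\mathbb H)$, $\sqrt n\,\Delta$ converges in distribution. In the setting of Theorem 1(b),
$$\int q_0\langle\Delta,\theta\rangle f=n^{-1}\sum_j\zeta_j+o_P(n^{-1/2}).$$

*Proof.* Let $A=\psi f$ and
$$(\hat A,\hat f)=n^{-1}\sum_j(\Phi(X_j),1)\phi_{\hat\Omega}(\cdot-X_j).$$
We work in the Hilbert space with squared norm $\int\|\cdot\|^2w^2/f$.

For $\Omega'$ near $\Omega$, the density $\phi_{\Omega'}$ and its first two derivatives in $\Omega'$ are bounded by $C\phi_{3\Omega/2}$. Furthermore,
$$E\Big[(1+X_1^2)\int\phi_{3\Omega/2}(z-X)^2\frac{w(z)^2}{f(z)}\,dz\Big]=C\,E\frac{(1+X_1^2)w(Z')^2}{f(Z')}<\infty.$$
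Here $Z'$ is $X$ plus independent $N(0,3\Omega/4)$ noise. The expectation is finite by Hölder's inequality, because $Z'|X_2$ has covariance $\Sigma-\Omega/4\prec\Sigma$ and $1/f(z)\le C\exp(\|z\|_\Sigma^2/2+C|z|)$.

A Taylor expansion in $\hat\Omega$ and the law of large numbers now express $(\hat A,\hat f)$, up to $o_P(n^{-1/2})$, as the EVS average of
$$(\Phi(X),1)\phi_\Omega(\cdot-X)+\partial_{\Omega'}E\{(\Phi(X),1)\phi_{\Omega'}(\cdot-X)\}\big|_{\Omega'=\Omega}[UU^T-\Omega].\tag{7}$$
By the Hilbert space central limit theorem, $\sqrt n(\hat A-A,\hat f-f)$ converges in distribution.

The weights $\pi_j(z)$ decrease with $\|z-X_j\|_{\hat\Omega}$. The weighted mean of these distances is thus at most their unweighted mean, so $\sup_z\|\hat\psi(z)\|/w(z)=O_P(1)$. The identity
$$\Delta=\{(\hat A-A)-\hat\psi(\hat f-f)\}/f$$
then gives $\Delta=O_P(n^{-1/2})$ in $L^2(f;\mathbb H)$.

Replacing $\hat\psi$ by $\psi$ in this identity causes a pointwise error $(\|\Delta\|/w)\cdot w|\hat f-f|/f$. The first factor is uniformly $O_P(1)$ and tends to zero in $f$-measure. The second, multiplied by $\sqrt n$, is tight in $L^2(f)$. Compact subsets of $L^2(f)$ are uniformly square integrable, so the error is $o_P(n^{-1/2})$. This proves the first claim.

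For the second, insert (7) and integrate against $q_0$. The first term yields $E(S|X)$. The second yields the trace term of $\zeta$, since $ES=0$ and
$$\partial_\Omega\log\phi_\Omega(u)[D]=\tfrac12\operatorname{tr}\{\Omega^{-1}D\Omega^{-1}(uu^T-\Omega)\}.\qquad∎$$

*Proof of the upper bound.* Write $P_N$ for the MS average and $\|\cdot\|_N$ for its $L^2$ norm. Define
$$u=\Big\{I+\sum_i\hat\psi(Z_i)\otimes\hat\psi(Z_i)\Big\}^{-1}e,\qquad\hat q=N\langle u,\hat\psi\rangle,\qquad\hat v=\langle u,e\rangle.$$
Then $\hat\beta=P_N\hat qY$. Direct calculation gives
$$P_N\hat q\hat\psi+u=e,\qquad\hat v=\|\hat q\|_N^2/N+\|u\|^2,\tag{8}$$
$$\hat\beta-\beta=P_N\hat q\eta-P_N\hat q\langle\Delta,\theta\rangle-\langle u,\theta\rangle,\tag{9}$$
and, for any $q$,
$$N^{-1}P_Nq\hat q=\hat v\,P_Nql+\langle u,P_Nq\psi_2+P_Nq\Delta\rangle.\tag{10}$$
The two studies are independent, so Lemma S2 gives $\|\Delta\|_N=O_P(N^{-1/2})$. Given the EVS and the surrogates, $P_N\hat q\eta$ has mean zero and variance at most $C\hat v$. Hence (8) and (9) give $\hat\beta-\beta=O_P(\sqrt{\hat v})$, with the stated uniformity.

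Choose a deterministic $q=q_N$ with $E(qX_1)=1$ and $N^{-1/2}\|q\|+B(q)\le2\omega_N$. Since $\|Eq\psi_2\|=B(q)$, each of $\|q\|_N/\sqrt N$, $\|P_Nq\psi_2\|$ and $\|P_Nq\Delta\|$ is $O_P(\omega_N)$. By (8) and (10),
$$\hat v\,|P_Nql|=\sqrt{\hat v}\,O_P(\omega_N).$$
To control $P_Nql$, split $l$ according to whether $|l|\le C\sqrt{\log N}$, with $C$ large. The bounded part contributes standard deviation $O(\omega_N\sqrt{\log N})$, which is $o(1)$ by (6). The other part of $l$ has $L^2$ norm at most $N^{-1/2}$, and so contributes $O(\omega_N)$ in $L^1$. Thus $P_Nql\to1$ in probability and $\sqrt{\hat v}=O_P(\omega_N)$. Together with Section S2, this proves part (a). ∎

*Proof of part (b).* Instruments are the solutions of $Eq\psi=e$. Therefore $q_0$ lies in the closure of $\{\langle\psi,\theta'\rangle:\theta'\in\mathbb H\}$. By the preceding proof, $\|\hat q\|_N$ and $a_N=\sqrt Nu$ are $O_P(1)$.

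First, the set $\{Eq\psi:q\in L^2(f)\}$ is dense in $\mathbb H$. Indeed, if $E\{\beta'X_1+g'(X_2)|Z\}=0$, Fourier transformation gives $\beta'X_1+g'(X_2)=0$ almost surely. Since $\tau>0$, this forces $(\beta',g')=0$.

For fixed $q$,
$$\langle a_N,Eq\psi\rangle=N^{-1/2}P_Nq\hat q+o_P(1)=o_P(1).$$
Covering a compact set by finitely many small balls now shows that $\langle a_N,D_N\rangle=o_P(1)$ for every tight sequence $D_N$ in $\mathbb H$.

Second, (8) gives $P_N\hat q\langle\psi,\theta'\rangle\to\langle e,\theta'\rangle=Eq_0\langle\psi,\theta'\rangle$ for fixed $\theta'$. Approximating $q_0$ by such functions yields $P_N\hat qq_0\to\|q_0\|^2$.

Third, the law of large numbers for $P_Nq_0D$ is uniform over $D$ in compact subsets of $L^2(f;\mathbb H)$. Lemma S2 and independence give
$$\sqrt NP_Nq_0\Delta=\sqrt N\int q_0\Delta f+o_P(1),$$
and this sequence is tight. So is $\sqrt NP_Nq_0\psi_2$, because $Eq_0\psi_2=0$. Applying (10) with $q=q_0$ gives $N\hat v\to\|q_0\|^2$. Consequently
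$$\|\hat q-q_0\|_N^2\le N\hat v-2P_N\hat qq_0+\|q_0\|_N^2=o_P(1).$$
Equation (9) becomes
$$\sqrt N(\hat\beta-\beta)=\sqrt NP_NS-\sqrt N\int q_0\langle\Delta,\theta\rangle f+o_P(1).$$
The two terms are independent, and Lemma S2 completes the proof. ∎

### S4. Proof of Theorem 2

(a) By (5), the stated condition is equivalent to the existence of an instrument. The sequence
$$\sqrt N\omega_N=\inf\{\|q\|+\sqrt NB(q):E(qX_1)=1\}$$
is nondecreasing and is at least $(EX_1^2)^{-1/2}$. It is bounded if an instrument exists. Conversely, if it is bounded, near-minimizers have a weakly convergent subsequence in $L^2(f)$. The limit has $B(q)=0$ and $E(qX_1)=1$. Since $\mathcal H$ contains the polynomials, this limit is an instrument. Now apply Theorem 1(a).

(b) If an instrument exists, (4) gives $\rho(m)\le1$.

Conversely, let $F$ satisfy (3) with $\rho<1$. Taking real or imaginary parts of its coefficients, we may assume that they are real. There is a least $j\ge1$ for which $(\partial_1^jF)\circ\Gamma$ is not almost everywhere zero. Otherwise $F(\cdot,x)\equiv0$ for almost every $x\in K$, and hence $F\equiv0$.

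Choose a real polynomial $P$ with $E\{P(X_2)\partial_1^jF(\Gamma(X_2))\}\ne0$. By Cauchy's estimates, $P(x)\partial_1^{j-1}F(y,x)$ satisfies (3) with a slightly larger exponent, still below one. Lemma S1(b) supplies a $q$ satisfying the condition in (a).

(c) This follows from (6) and Theorem 1(a). ∎

### S5. Proof of Theorem 3

With independent standard normal variables $\gamma_\alpha$, represent the process as
$$m(x)=\sigma_me^{-x^T\Lambda^{-1}x/2}G(x),\qquad G(x)=\sum_\alpha\gamma_\alpha(\Lambda^{-1/2}x)^\alpha/\sqrt{\alpha!}.$$
Almost surely $\sum\gamma_\alpha^2(1+\delta)^{-|\alpha|}<\infty$ for all $\delta>0$. By Cauchy–Schwarz, $G$ is then entire and
$$|G(x)|\le C_\delta\exp\{(1+\delta)\|x\|_\Lambda^2/2\}.$$

*Below the threshold.* Suppose that $\Omega_{22}\prec\Lambda$, and set
$$F(y,x)=ye^{x^T\Lambda^{-1}x/2}-\sigma_mG(x).$$
This function vanishes on the graph. For some $\rho_0<1$,
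$$\|x\|_\Lambda^2\le\rho_0\|x\|_{\Omega_{22}}^2\le\rho_0\|(y,x)\|_\Sigma^2.$$
Thus $\rho(m)<1$, and Theorem 2 applies.

*At or above the threshold.* We compare circular means of logarithms. This device is standard for zeros of Gaussian entire functions; see Lyons and Zhai (2018).

Choose a real $v$ with $v^T\Omega_{22}^{-1}v\le v^T\Lambda^{-1}v=1$, and put
$$d=\Sigma\begin{pmatrix}0\\ \Omega_{22}^{-1}v\end{pmatrix}.$$
The last $p$ coordinates of $d$ equal $v$, and $\|d\|_\Sigma^2=v^T\Omega_{22}^{-1}v\le1$. For $z_0=(y_0,x_0)\in\mathbb Q^{p+1}$ and entire $F$, let $M_F(R)$ be the mean of $\log|F(z_0+td)|$ over the circle $|t|=R$.

Let $H(y,x)=y-m(x)$. The series representation gives
$$E|m(x_0+tv)|^2=\sigma_m^2e^{2(\operatorname{Im}t)^2}.$$
The real or the imaginary part carries at least half of this variance. Therefore
$$P\{|H(z_0+td)|\le\delta e^{(\operatorname{Im}t)^2}\}\le C\delta\quad\text{for all }\delta>0,$$
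and so, uniformly in $t$,
$$E\big[(\operatorname{Im}t)^2-\log|H(z_0+td)|\big]_+\le C.\tag{11}$$
Averaging over the circle gives $E[R^2/2-M_H(R)]_+\le C$. By Fatou's lemma, almost surely, for every rational $z_0$ there is a finite $C'$ such that
$$M_H(R)\ge R^2/2-C'\quad\text{for infinitely many integers }R.\tag{12}$$

Fix such a path $m$, and let $q\in L^2(f)$ have $Q\circ\Gamma=0$ almost everywhere. The entire function $Q(m(x),x)$ then vanishes identically. Hence $Q=HW$ with $W$ entire. By (4), for almost every $x\in K$,
$$\log|Q(z_0+td)|\le|t|^2/2+c_x\operatorname{Re}t+C_x,\qquad c_x=v^T\Omega_{22}^{-1}(x_0-x).$$
Choose two such points $x,x'$ with $c_x\ne c_{x'}$, and average the smaller of the two bounds. This gives
$$M_Q(R)\le R^2/2-|c_x-c_{x'}|R/\pi+C.$$
By subharmonicity, $\log|W(z_0)|\le M_Q(R)-M_H(R)$. The right side tends to $-\infty$ along the radii in (12). Thus $W$ vanishes at every rational point, and $Q\equiv0$. No instrument exists.

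*Size of the loss.* The growth of $m$ gives $\mathcal N_s(H)<\infty$ for some $s>0$. Let $H_k$ be the Taylor polynomial of $H$ of degree $k$. Then $\mathcal N_2(H_k)\le C^k$. By Cauchy–Schwarz and Cauchy's estimates, $H-H_k$ and its gradient are $O(C^kk^{-k/2})$ on bounded sets. The corresponding $q_k$ has $E(q_kX_1)\to\tau^2$, so
$$\omega_N\le C^k(N^{-1/2}+k^{-k/2}).$$
Taking $k=\lceil2\log N/\log\log N\rceil$ gives $\omega_N\le N^{-1/2+o(1)}$. ∎

*The corrected DML residual.* If a square-integrable $\tilde m$ exists, then $q=Z_1-\tilde m(Z_2)$ has $Q=H$. Fix any real $v$ with $v^T\Lambda^{-1}v=1$, and define $d$ as above. Along $t=iR$, (4) gives $\log|H|\le R^2\|d\|_\Sigma^2/2+C$. By (11) and Fatou's lemma, $\log|H|\ge R^2-C'$ for infinitely many integers $R$. Hence $v^T\Omega_{22}^{-1}v\ge2$, which gives $2\Omega_{22}\preceq\Lambda$.

### S6. Proof of Theorem 4

We show that, on every small cube, the graph stays away from all algebraic hypersurfaces of a fixed degree. We then deduce a bound on derivatives of $Q$. The second step follows the idea of the local Markov inequalities of Bos and Milman (1995).

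We use two standard facts. Matérn paths belong almost surely to $C^a(K)$ for every $a<\nu$. The Cameron–Martin space of the process is the Sobolev space of order $\nu+p/2$.

Fix an integer $J\ge1$, and put $D=J\lceil\nu\rceil$ and $a_0=\min(\nu/2,1)$. Choose a noninteger $a\in(\nu/2,\nu)$ with $\nu-a\le1/(2D)$. Constants below may depend on $J$.

For dyadic $\delta$, divide $K$ into cubes $I=x_I+\delta K$. Let $P_I$ be the Taylor polynomial of degree $\lfloor a\rfloor$ of $u\mapsto m(x_I+\delta u)$ at zero. Define
$$m_I(u)=\delta^{-a}\{m(x_I+\delta u)-P_I(u)\},\qquad u\in K.$$
Almost surely these functions are bounded and $a_0$-Hölder, uniformly in $I$ and $\delta$. For a polynomial $T$, let $|T|_*$ be the Euclidean norm of its coefficients.

*Step 1.* Almost surely, for all small dyadic $\delta$, all $I$ and all real polynomials $T(y,u)$ of degree at most $D$,
$$\sup_{u\in K}|T(m_I(u),u)|\ge\delta|T|_*.\tag{13}$$

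Fix distinct points $u_1,\dots,u_L\in(0,1)^p$. Take smooth bumps $\varphi_i$ with disjoint compact supports in $(0,1)^p$ and $\varphi_i(u_i)=1$. For a unit vector $(t_i)$, the function $\sum t_i\varphi_i((x-x_I)/\delta)$ has Cameron–Martin norm at most $C\delta^{-\nu}$. The linear functional $m\mapsto\sum t_im_I(u_i)$ takes the value $\delta^{-a}$ on it. The variance of this functional is therefore at least $c\delta^{2(\nu-a)}$. Hence $(m_I(u_i))_{i\le L}$ has density at most $C\delta^{-L/(2D)}$.

Now fix $L$ disjoint product grids in $(0,1)^p$, each with $D+1$ points per axis. Let $|T|_*=1$. By polynomial interpolation, grid $i$ contains a point $u_i$ at which some coefficient of $T(\cdot,u_i)$ has modulus at least $c$. For fixed $M$ and $C_M$, the Remez inequality then bounds the length of
$$\{y:|y|\le M,\ |T(y,u_i)|\le C_M\delta\}$$
by $C\delta^{1/D}$. The probability that every $m_I(u_i)$ lies in its corresponding set is at most $C\delta^{L/(2D)}$.

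Let $d_D$ be the dimension of the polynomial space. Its unit sphere has a $\delta$-net of size $O(\delta^{-d_D})$. If (13) fails and $\sup|m_I|\le M$, then some $T$ in the net satisfies $\sup_u|T(m_I(u),u)|\le C_M\delta$. A union bound over the net and the cubes gives probability at most
$$C\delta^{L/(2D)-d_D-p}.$$
For large $L$, this is summable over dyadic $\delta$. The Borel–Cantelli lemma, applied for each integer $M$, proves (13).

*Step 2.* Fix such a path, a small dyadic $\delta$, and $q$ with $E(qX_1)=1$. Let $Q_I$ be the Taylor polynomial of $Q$ of degree $J$ at $\Gamma(x_I)$. By Lemma S1(a),
$$|Q-Q_I|+|\partial_1(Q-Q_I)|\le C\delta^{a_0J}\|q\|\quad\text{on }\Gamma(I).\tag{14}$$
The polynomial $T(y,u)=Q_I(P_I(u)+\delta^ay,\;x_I+\delta u)$ has degree at most $D$. It satisfies $T(m_I(u),u)=Q_I(\Gamma(x_I+\delta u))$. Differentiating in $y$ shows that
$$|Q_I|+|\partial_1Q_I|\le C\delta^{-a}|T|_*\quad\text{on }\Gamma(I).\tag{15}$$

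The function $T(m_I(u),u)$ is $a_0$-Hölder with constant $C|T|_*$. By (13), there is a subcube of $I$, of side $\delta_1=c\delta^{1+1/a_0}$, on which $Q_I\circ\Gamma$ has constant sign and modulus at least $\delta|T|_*/2$.

This subcube supports a nonnegative smooth bump $g$ with $\|g\|_{\mathcal H}\le1$ and $Eg(X_2)\ge c\delta_1^{b+p}$. Testing $q$ against $g$ and using (14) gives
$$\delta|T|_*\le C\delta_1^{-b-p}B(q)+C\delta^{a_0J}\|q\|.$$
Combining this with (14), (15) and (5) yields
$$1\le C\delta^{-\kappa}\{B(q)+\delta^{a_0J}\|q\|\},\qquad\kappa=\nu+1+(1+1/a_0)(b+p).$$
Take the largest dyadic $\delta$ with $\delta^{a_0J}\le N^{-1/2}$. Then
$$\omega_N\ge c_JN^{-\kappa/(2a_0J)}$$
for large $N$. Neither $\kappa$ nor $a_0$ depends on $J$, and $J$ is arbitrary. Theorem 1(a) completes the proof. ∎

### S7. Remaining Proofs

*Proof of Corollary 1.* (a) For polynomial pieces $P_j$, take $F=\prod_j\{y-P_j(x)\}$. For hidden units $\tanh(a_j^Tx+b_j)$, take $F=\{y-m(x)\}\prod_j\cosh(a_j^Tx+b_j)$. In both cases $\rho(m)=0$.

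(b) Suppose that an entire $F$ vanishes on the graph. The function $m$ is holomorphic outside a closed countable set, whose complement is connected. Hence $F(m(x),x)=0$ throughout that complement.

Fix $y\in(0,1)$. Since $\tanh$ has a pole at $i\pi/2$, there are points $x_j\to i\pi/2$ with $\tanh x_j=\operatorname{artanh}y+i\pi j$. Then $m(x_j)=y$, so the zeros of $F(y,\cdot)$ accumulate. This holds for every $y\in(0,1)$. Thus $F\equiv0$ and $\rho(m)=\infty$.

(c) By Theorem 2 and continuity, a nonzero real entire $Q$ vanishes on the whole graph. In any ball in $K$, take the least $j$ for which $(\partial_1^jQ)\circ\Gamma$ is not identically zero. The implicit function theorem, applied to $\partial_1^{j-1}Q$, makes $m$ analytic on an open subset of that ball. ∎

*Proof of Proposition 1.* The laws of $X_2$ given $Z=z$ form an exponential family with parameter $\Sigma^{-1}z$ and statistic $\Gamma(X_2)$. If $m$ is affine, the statistic reduces to $X_2$. The mean $h(z)$ then determines the conditional law, so the condition holds.

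If $m$ is not affine, the family is minimal, and distinct $z$ give distinct conditional laws. Applying the condition to all monomials would make $h$ injective on a set of full measure. But $h:\mathbb R^{p+1}\to\mathbb R^p$ is smooth, and its Jacobian $\operatorname{Cov}\{X_2,\Gamma(X_2)|Z=z\}\Sigma^{-1}$ has rank $p$. In local coordinates it is a projection. By Fubini's theorem it cannot be injective on a set of full measure. ∎

*Proof of Proposition 2.* The function $M(t)=Ee^{t\epsilon}$ is entire of order at most two. If it had no zero, Hadamard's factorization would make $\epsilon$ Gaussian or degenerate. Let $t_0$ be a zero, of multiplicity $j$.

Choose a polynomial $P$ with $E\{e^{t_0m(X_2)}P(X_2)\}\ne0$. Put $F(y,x)=y^{j-1}e^{t_0y}P(x)$ and $q(z)=EF(z+iU)$. Then $q$ is a polynomial times an exponential, so $q(Z)$ has all moments, and $E(q|X)=F(X)$. Differentiating $e^{tm(x)}M(t)$ at $t_0$ gives
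$$E(q|X_2)=0,\qquad E(qX_1)=M^{(j)}(t_0)\,E\{e^{t_0m(X_2)}P(X_2)\}\ne0.$$
Normalizing and taking the real part gives an instrument. For this instrument, $P_NqY$ is unbiased for $\beta$ and has variance $O(1/N)$. ∎
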